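# First Passage Time of a Leaky Integrate-and-Fire Neuron under Poisson Stimulation: a Proof by One Induction

Claude

*Autonomous unpublished manuscript*

*Abstract* — A leaky integrate-and-fire neuron starts at rest and receives a Poisson stream of excitatory impulses of equal height. Kravchuk gave an exact method for finding its first passage time density at any threshold. We prove her result, with three corrections to the printed formulas, by an induction on the number of impulses. The density comes out as a finite sum of iterated integrals with explicit limits, and no differential equations remain to be solved.

## I. INTRODUCTION

How long does a neuron take to fire when its input impulses are too large to be treated as a diffusion? For the leaky integrate-and-fire (LIF) neuron with Poisson input, the question goes back to Stein [1]. Early work gave equations for the moments [2] and for the density [3] of the firing time. When the threshold lies between one and two impulse heights, Vidybida [4] wrote the probability density function (p.d.f.) as a finite sum of multiple integrals. Vidybida and Shchur [5] later simplified these integrals.

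The only explicit treatment of the p.d.f. at an arbitrary threshold known to us is that of Kravchuk [6]. She divides the voltage range into zones and writes a system of ordinary differential equations (ODEs) driven by the probability flows between them. To find the flows, she bounds the number of impulses by a packing argument, makes a multidimensional change of variables, and determines the integration limits from extremal trajectories, in five cases. The ODEs must then be solved.

In this paper we follow the density of the voltage itself and remove one impulse at a time. For a fixed number of impulses, this density is supported on a quadrant in suitable coordinates, and each new impulse just moves the corner of the quadrant. This observation gives both the integration limits and the number of terms. The zone probabilities are integrals of the density, so the ODEs are not needed.

The tools are standard. Conditioning on the last impulse gives the integral form of the population density equation [7], [8], and coordinates that remove the leak come from the method of characteristics, see e.g. [9]. The exponential of our variable $u$ appears, up to scaling, in [5], as does a recursion of one-dimensional integrals. Using the voltages just after the impulses as integration variables is due to [6].

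Sections III.A–C contain the whole derivation of the p.d.f. Section III.D recovers the intermediate statements of [6], and Section III.E explains the corrections.

## II. PROBLEM STATEMENT

Input impulses arrive at the points $t_1<t_2<\dots$ of a Poisson process of intensity $\lambda>0$. The voltage starts from $V=0$ at $t_0=0$, jumps by $h>0$ at each impulse, and decays exponentially with time constant $\tau>0$ in between. The neuron fires at the first moment $T$ at which $V$ exceeds the threshold $V_0$. We seek the p.d.f. $P(t)$ of $T$.

If $V_0<h$, then $T=t_1$. If $V_0=h$, then $T=t_2$, or $T=t_1$ if touching the threshold counts as firing. These times have densities $\lambda e^{-\lambda t}$ (for $t_1$) and $\lambda^2te^{-\lambda t}$ (for $t_2$). From now on $V_0>h$. The convention about touching is then irrelevant, because the voltage just before any impulse other than the first has a density, as we shall see.

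We measure voltage in units of $h$ and time in units of $\tau$, and put

$$\theta=V_0/h>1,\qquad N=\lfloor\theta\rfloor+1 .$$

To restore the units in a density with respect to time, replace $t$ by $t/\tau$ and $\lambda$ by $\lambda\tau$, and divide by $\tau$.

## III. THE METHOD

### A. The last impulse

For $k\ge0$, let

$$\mu_k(t,dx)=\Pr\{\text{exactly }k\text{ impulses in }(0,t],\ T>t,\ V(t)\in dx\}.$$

On the event that $(0,t]$ contains exactly $k$ impulses, their ordered arrival times have density $\lambda^ke^{-\lambda t}$. The density of the first $k+1$ arrival times at the point $(t_1,\dots,t_k,t)$ is $\lambda$ times as large. In both situations $t_1,\dots,t_k$ determine the same trajectory before $t$. Hence

$$\Pr\{t_{k+1}\in dt,\ T>t_k,\ V(t_{k+1}^-)\in dx\}=\lambda\,\mu_k(t,dx)\,dt. \tag{1}$$

An impulse fires the neuron exactly when it finds the voltage above $\theta-1$, which the first impulse cannot do. Therefore

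$$P(t)=\lambda\sum_{k\ge1}\mu_k\big(t,(\theta-1,\theta]\big). \tag{2}$$

For $k\ge1$ we now find a density $\rho_k(x,t)$, $x>0$, of $\mu_k(t,\cdot)$. We take it to be zero if $t\le0$ or $x\ge\theta$. A single impulse at time $s$ leaves the voltage $x=e^{-(t-s)}$, and $ds=dx/x$. Thus

$$\rho_1(x,t)=\lambda e^{-\lambda t}/x\quad\text{for } e^{-t}<x<1, \tag{3}$$

and $\rho_1=0$ otherwise.

Let $k\ge2$. Suppose the $k$-th impulse arrives at time $s<t$, raises the voltage from $v-1$ to $v\in(1,\theta)$, and is followed by no impulse up to time $t$. By (1), the probability of this, with no earlier firing, is

$$\lambda\,\rho_{k-1}(v-1,s)\,e^{-\lambda(t-s)}\,dv\,ds. \tag{4}$$

The voltage at time $t$ is $x=ve^{-(t-s)}<v$. At fixed $v$ we again have $ds=dx/x$. So $\mu_k$ has a density too, and for $0<x<\theta$

$$\rho_k(x,t)=\frac{\lambda}{x}\int_{\max(x,1)}^{\theta}\rho_{k-1}(v-1,s)\,e^{-\lambda(t-s)}\,dv,\qquad s=t-\ln\frac vx. \tag{5}$$

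### B. Limits of integration

The quantity $t+\ln V(t)$ is constant between impulses. An impulse that raises the voltage to $v>1$ increases it by

$$w(v)=\ln\frac{v}{v-1},$$

a positive decreasing function of $v$. Accordingly, define $F_k(x,u)$, for $x>0$ and real $u$, by

$$\rho_k(x,t)=\frac{\lambda^ke^{-\lambda t}}{x}\,F_k(x,u),\qquad u=t+\ln x. \tag{6}$$

In (5) we have $s+\ln(v-1)=u-w(v)$, so (5) becomes

$$F_k(x,u)=\int_{\max(x,1)}^{\theta}F_{k-1}\big(v-1,\,u-w(v)\big)\,\frac{dv}{v-1},\qquad 0<x<\theta. \tag{7}$$

Put

$$c_k=\min(k,\theta),\qquad u_1=0,\qquad u_k=u_{k-1}+w(c_k)\quad(k\ge2).$$

The sum defining $u_k$ telescopes:

$$u_k=\begin{cases}\ln k,& k\le N-1,\\ \ln(N-1)+(k-N+1)\,w(\theta),& k\ge N.\end{cases} \tag{8}$$

**Lemma.** *The function $F_k$ is positive on the quadrant $Q_k=\{0<x<c_k,\ u>u_k\}$ and zero elsewhere. For $k\ge2$ and $(x,u)\in Q_k$, the integrand of (7) is positive exactly for*

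$$\max\Big\{x,\ \frac1{1-e^{u_{k-1}-u}}\Big\}<v<c_k. \tag{9}$$

*Proof.* By (3), $F_1$ is the indicator of $Q_1$. Assume the first assertion for $k-1$. The integrand of (7) is then positive exactly when $v-1<c_{k-1}$ and $u-w(v)>u_{k-1}$. Since $\min(c_{k-1}+1,\theta)=c_k$, the contributing values of $v$ are those with

$$\max(x,1)<v<c_k,\qquad w(v)<u-u_{k-1}.$$

As $w$ is continuous and decreasing, such values exist if and only if $x<c_k$ and $w(c_k)<u-u_{k-1}$, that is, $(x,u)\in Q_k$. In that case, solving $w(v)<u-u_{k-1}$ for $v$ shows that they fill the interval (9). ∎

### C. The first passage time p.d.f.

Apply (7), with the limits (9), $k-1$ times, calling the successive integration variables $V_k,\dots,V_2$. For $(x,u)\in Q_k$ this gives

$$F_k(x,u)=\int_{a_k}^{c_k}\frac{dV_k}{V_k-1}\int_{a_{k-1}}^{c_{k-1}}\frac{dV_{k-1}}{V_{k-1}-1}\cdots\int_{a_2}^{c_2}\frac{dV_2}{V_2-1}, \tag{10}$$

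where $V_{k+1}=x+1$ and

$$a_j=\max\Big\{V_{j+1}-1,\ \frac1{1-f_j}\Big\},\qquad f_j=e^{u_{j-1}-u}\prod_{m=j+1}^{k}\frac{V_m}{V_m-1}. \tag{11}$$

For $k=1$ the right side of (10) means $1$. By the Lemma, $1<a_j<c_j$ throughout.

**Theorem.** *For every $\theta>1$ and $\lambda>0$, the first passage time from rest has the p.d.f.*

$$P(t)=e^{-\lambda t}\sum_k\lambda^{k+1}\int_{\max(\theta-1,\ e^{u_k-t})}^{c_k}F_k(x,\,t+\ln x)\,\frac{dx}{x},\qquad t>0. \tag{12}$$

*Here $c_k=\min(k,\theta)$, the quantities $u_k$ and $F_k$ are given by (8), (10) and (11), and the sum runs over the finitely many integers*

$$N-1\le k<N-1+\frac{t+\ln\big(\theta/(N-1)\big)}{w(\theta)}. \tag{13}$$

*Proof.* Insert (6) into (2). By the Lemma, $\rho_k(x,t)>0$ exactly for $e^{u_k-t}<x<c_k$, which gives the limits in (12). This interval meets $(\theta-1,\theta]$ if and only if $c_k>\theta-1$ and $u_k<t+\ln c_k$. The first condition says that $k\ge N-1$. By (8), the second always holds for $k=N-1$, and for $k\ge N$ it is the upper bound in (13). ∎

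For example, if $1<\theta<2$, then $P(t)=\lambda^2te^{-\lambda t}$ up to the time $-\ln(\theta-1)$. From then on, new terms enter at intervals of $w(\theta)$, as in [4].

### D. Zones and flows

The intermediate quantities of [6] were not used above, but they can be read off from $\rho_k$.

*Zone probabilities.* Let $b_0=0$ and $b_i=\theta-N+i$ for $1\le i\le N$. Zone $i$ is $(b_{i-1},b_i]$, and zone $0$ is the resting state. The probability of being in a given zone at time $t$ without having fired is

$$p(0,t)=e^{-\lambda t},\qquad p(i,t)=\sum_{k\ge1}\int_{b_{i-1}}^{b_i}\rho_k(x,t)\,dx. \tag{14}$$

Thus (2) says that $P(t)=\lambda p(N,t)$.

*Flows.* Fix a level $x>0$. A trajectory raised to $v>x$ at time $s$ comes down to $x$ at time $t=s+\ln(v/x)$, unless another impulse arrives first. To obtain the rate of these crossings, we replace $s$ in (4) by $t$ rather than by $x$, so that $ds=dt$ takes the place of $ds=dx/x$. The rate is therefore $x\rho_k(x,t)$, and the same argument applies to (3). The flow from zone $i$ to zone $i-1$, for $2\le i\le N$, is thus $l_{i,i-1}=\sum_k l^k_{i,i-1}$, where

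$$l^k_{i,i-1}(t)=\lambda^ke^{-\lambda t}F_k(b_{i-1},\,t+\ln b_{i-1}). \tag{15}$$

(If $\theta$ is an integer, then $b_1=0$, zone $1$ is empty and $l_{2,1}=0$.)

Since $i-2\le b_{i-1}<i-1$, the Lemma shows that (15) is nonzero exactly when $k\ge i-1$ and $t>u_k-\ln b_{i-1}$. With (8), these are the bounds on the number of impulses in [6, (10)–(14)].

*Equations.* For $i\ge1$, the indicator of being in zone $i$ before firing equals the number of entries into that zone so far minus the number of exits from it. Take expectations, using (1) for the jumps and (15) for the decay. It follows that $p(i,t)$ is absolutely continuous, vanishes at $t=0$, and satisfies

$$\frac{dp(i,t)}{dt}=-\lambda p(i,t)+\lambda q_i(t)+l_{i+1,i}(t)-l_{i,i-1}(t) \tag{16}$$

almost everywhere. Here $l_{1,0}=l_{N+1,N}=0$, and $q_i$ is the probability of the states from which an impulse leads into zone $i$:

$$q_1=0,\qquad q_2=p(0,t)+p(1,t),\qquad q_i=p(i-1,t)\quad(i\ge3).$$

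This is the system [6, (7), (8)]. It is linear with given flows, so (14) is its unique solution.

### E. Corrections to the printed formulas

Equations (10), (11) and (15) agree with [6, (17)–(20), (24), (25)] apart from three points.

1. When the units are restored, the factor in the Jacobian is $\tau^{k-1}$, not $(-\tau)^k$.
2. For $j<N$, the exponent in $f_j$ contains $u_{j-1}=\ln(j-1)$ where [6, (25)] has $\ln j$. In the notation of [6], $T_i^j$ should be $T_i^{j-1}$.
3. The bound $V_{j+1}-1$ in (11) is absent from [6, (24)]. It expresses the fact that the voltage can only fall between impulses.

The last bound cannot be omitted. Take $\theta=5/2$, $i=3$ and $k=2$, so that the border is at $3/2$. Two impulses lift the voltage above it only if they are less than $\ln2$ apart. In agreement with this, (15) gives $l^2_{3,2}(t)=\lambda^2e^{-\lambda t}\ln2$ for $t\ge\ln2$. Without the bound, the coefficient of $\lambda^2e^{-\lambda t}$ would tend to infinity with $t$.

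## IV. CONCLUSIONS

We have derived the exact first passage time p.d.f. of an LIF neuron that starts at rest and receives equal excitatory Poisson impulses, for any ratio of threshold to impulse height. The proof consists of the one-dimensional recursion (7) and the observation that it carries the quadrant $Q_{k-1}$ to the quadrant $Q_k$. The same two facts give the flows of [6] in corrected form, the bounds on the number of impulses, and the solution of the zone equations.
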